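\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dtp}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PoA}{\mathcal{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\alg}{\texttt{RicFTRL-C}}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Price of Adaptivity in Online Non-stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Non-stochastic Control (NSC) with the goal of matching, in every environment, the best policy regret that can be guaranteed there. The reference is the minimax regret of an oracle controller that is told the whole disturbance sequence and the size of the costs. For every known linear system, stable or not, we give a Follow The Regularized Leader (FTRL) controller that needs only a lower estimate of that size and stays within logarithmic factors of the oracle. We then determine what adaptivity must cost. Suppose that the system has memory $H$ (its inverse stability margin, or the horizon) and that the $\ell_2$ norm of the Lipschitz constants is known up to a factor $r$. The best possible ratio to the oracle is then $\Theta(\min\{\log 2r,\,H^{1/3}\})$. So, unlike in memoryless learning, the ratio is unbounded, even over stable scalar systems. For costs with a known uniform Lipschitz constant, the price of not knowing the disturbances lies between $\sqrt{\log H}$ and $\log H$, up to universal constants.
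\end{abstract}

\noindent\textbf{Keywords:} Non-stochastic control; Adaptive online learning; Instance optimality.

\section{Introduction}
This paper is about Online Non-stochastic Control, in which a learner steers a linear system while an adversary picks the disturbances and the costs. Some environments are much harder than others, and a controller should not pay for difficulty that never materializes. We identify the regret that each environment forces, design a controller that nearly attains it, and determine how much must be lost by not knowing the environment in advance.

\subsection{Background \& Motivation}
At each step $t\in[T]$ the controller sees the state $x_t$, selects an action $u_t$, and pays $c_t(x_t,u_t)$ for a convex function $c_t$ that is revealed afterwards. The state evolves as
\begin{equation}\label{eq:dyn}
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_1=0,
\end{equation}
with known matrices and arbitrary disturbances $w_t$. The \emph{policy regret} $\Reg$ is the total cost minus that of the best Disturbance Action Controller (DAC) in hindsight. For stable time-invariant systems, the Gradient Perturbation Controller (GPC) \cite{agarwal} guarantees $\Reg=O(\sqrt T)$.

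Mhaisen and Iosifidis \cite{mi} asked for regret proportional to the difficulty of the environment. Their controller, \texttt{AdaFTRL-C}, replaces $T$ with $\sum_t\max(\|G_t\|,\|G_t\|^2)$, where $G_t$ is the gradient of the cost with respect to the policy parameters. This bound shrinks with the costs and the disturbances, and in the worst case it is within a constant factor of the bound for GPC. But both are only upper bounds. They do not tell us how difficult an environment is, and both can exceed the achievable regret by a power of the system's memory (Sec.~\ref{sec:ex}).

We therefore measure difficulty directly. Let $\V(w,\gamma)$ be the least regret that can be guaranteed by a controller that is given the entire disturbance sequence $w$ and a bound $\gamma$ on the size of the costs. In memoryless Online Convex Optimization (OCO) on a ball, knowing $\gamma$ is worth only a constant factor, which is the reason for using adaptive step sizes \cite{duchi,orabonapal}. This leads to our question: \emph{can one controller match $\V(w,\gamma)$ for all $w$ and $\gamma$, and if not, by how much must it miss?}

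\subsection{Methodology and Contributions}
The usual analysis compares the learner's state with the state of its current policy and charges every change of policy as a switching cost. This charge is too crude for our question. We instead subtract from the FTRL objective a Linear Quadratic Regulator (LQR) value function of the gap between the two states. This term measures the regret to which the present state has already committed the learner. The Bellman equation then yields a regret bound with no switching costs, no truncation and no stability assumption.

The size of the costs is the $\ell_2$ or the $\ell_\infty$ norm of their Lipschitz constants, and it is known up to a factor $r$. We write $H$ for the inverse stability margin, or for the horizon if the system is not stable. All constants below are universal.
\begin{enumerate}
\item \emph{An instance-optimal controller} (Theorems~\ref{thm:alg} and~\ref{thm:oracle}). We compute $\V$ exactly for the $\ell_2$ size, and up to $\sqrt{\log H}$ for the $\ell_\infty$ size. On every system and every disturbance sequence, our controller \alg{} has regret $O(\log 2r)\,\V$ in the first case and $O(\log H\log 2r)\,\V$ in the second.
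\item \emph{The price of adaptivity} (Theorem~\ref{thm:price}). For the $\ell_2$ size, the best possible ratio to $\V$ is
\[
\Theta\big(\min\{\log 2r,\ H^{1/3}\}\big).
\]
In particular, a controller that knows nothing about the scale of the costs loses a factor of order $H^{1/3}$. For the $\ell_\infty$ size, a factor $\sqrt{\log H}$ is lost even when $r=1$.
\item \emph{Arbitrary policies} (Theorem~\ref{thm:finite}). When the size is known, the comparison with the oracle extends to any class of $N$ policies, including nonlinear and destabilizing ones, with an extra factor $O(\log N)$.
\end{enumerate}
The second result has a simple cause. A memoryless learner reacts to a larger gradient by lowering its step size. A controller can do the same, but its earlier actions remain in the state and stay exposed to the larger costs. Every doubling of the scale can leave one more such exposure.

\subsection{Notation}
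We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm, and $\|y\|_Q^2=y^\top Qy$. For sequences of vectors, $\dtp{\theta}{y}=\sum_t\dtp{\theta_t}{y_t}$, and $\|\theta\|_q$ is the $\ell_q$ norm of $(\|\theta_t\|)_t$. Inequalities between vectors are coordinatewise. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants.

\section{Related Work}
NSC was introduced in \cite{agarwal}, through a reduction to OCO with memory \cite{anava}. Kumar et al.\ \cite{kumar} obtained the worst-case optimal dependence on an effective memory, and Bhatia and Sridharan \cite{bhatia} gave nonconstructive minimax bounds for general dynamics. The closest general result is that of Xu \cite{xu}. It reduces online control to learning with switching costs and shows that the two problems have the same minimax regret, up to a factor that depends on the system. Our comparison is made separately for each disturbance sequence, and the system enters the ratio in Theorem~\ref{thm:alg} only through $\log H$.

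Data-dependent policy regret was studied in \cite{zhang,mi} and, with predictions, in \cite{mi2}. Qiu et al.\ \cite{qiu} give gradient-adaptive bounds for time-varying movement costs and memory, assuming a known Lipschitz bound. Gofer \cite{gofer} showed that switching costs rule out purely second-order bounds. These works do not compare with the optimal regret of the given instance. We take the term ``price of adaptivity'' from Carmon and Hinder \cite{carmon}. In memoryless learning, an unknown gradient scale is costly when the norm of the comparator is also unknown \cite{mhammedi}. In our lower bounds that norm is known.

Several of our tools have classical sources. LQR value functions are used in online control with fixed quadratic costs \cite{fostersim,goel}, whereas here the quadratic is unrelated to the costs. Indefinite quadratic objectives are standard in $H_\infty$ theory \cite{hassibi}, and our formula for the $\ell_2$ oracle regret resembles Arveson's distance formula \cite{arveson}. Our step-size rule follows the method of integrating Burkholder's weak-type function over scales \cite{burkholder,osekowski}. The matching lower bound embeds the double-or-nothing example which shows that martingale transforms are unbounded in $L^1$. Burkholder functions were used for adaptive online learning in \cite{zigzag}. Finally, we adapt to the disturbances by online covering \cite{buchbinder}, and we use the halving adversary of that literature for a lower bound.

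\section{Preliminaries}\label{sec:prelim}
\textbf{Memory.} The horizon and all matrices in \eqref{eq:dyn} are known. For an integer $H\ge2$, the system \emph{has memory $H$} if $\|A_t\|_\op\le\beta\doteq1-1/H$ for all $t$, or if $T\le H$. The first case is the setting of \cite{mi} with stability margin $1/H$. The second case covers every system. We write $z_t=(x_t,u_t)$ and $F_t=[A_t|B_t]$.

\textbf{Policy class.} A DAC policy plays $u_t=Kx_t+\sum_{j=1}^pM^{[j]}w_{t-j}$, where $K$ is fixed, $w_t=0$ for $t\le0$, and $\|M\|\le\kappa$. Viewing $M$ as a vector, its counterfactual state-action pair is affine in $M$:
\[
z_t(M)=z_t(0)+Z_tM .
\]
The matrix $Z_t$ depends only on $w_1,\dots,w_{t-1}$, so it is known before $u_t$ is chosen. Its state rows $X_t$ satisfy $X_1=0$ and $X_{t+1}=F_tZ_t$. The upper bounds use nothing else about the class. The learner's own actions are unrestricted.

\textbf{Cost functions.} Each $c_t$ is convex and $l_t$-Lipschitz. For $q\in\{2,\infty\}$, the \emph{$q$-size} of the costs is the $\ell_q$ norm of $(l_t)_t$. The case $q=2$ is the usual measure in adaptive OCO, and $q=\infty$ is the usual assumption in NSC. Our controllers use only a subgradient $\theta_t\in\partial c_t(z_t)$, and $\|\theta\|_q$ is at most the $q$-size.

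\textbf{Policy regret.} We set $\Reg=\sum_tc_t(z_t)-\min_{\|M\|\le\kappa}\sum_tc_t(z_t(M))$. The \emph{oracle regret} is
\[
\V_q(w,\gamma)=\inf_{\text{controllers}}\ \ \sup_{\text{costs of $q$-size at most }\gamma}\Reg ,
\]
where $w$ is fixed, so the controller may depend on $w$ and $\gamma$. Controllers are deterministic. By convexity, replacing a randomized controller with its mean does not increase the expected regret.

\textbf{Price of adaptivity.} Given $\gamma_0>0$ and $r\in[1,\infty]$, a controller is \emph{$\alpha$-adaptive} if $\Reg\le\alpha\V_q(w,\gamma)$ for all $w$, all finite $\gamma\in[\gamma_0,r\gamma_0]$, and all costs of $q$-size at most $\gamma$. Let $\PoA_q(H,r)$ be the infimum of the $\alpha$ for which such a controller exists for every system with memory $H$, every DAC class and every $\gamma_0$. Clearly $\PoA_q\ge1$, and $\PoA_q$ is nondecreasing in $r$.

\textbf{Trajectories.} A \emph{continuation from step $t$} is a sequence of state-action pairs $y_s=(e_s,v_s)$, $t\le s\le T$, with $e_{s+1}=F_sy_s$. A \emph{trajectory} is a continuation from step $1$ with $e_1=0$. Each sequence $(Z_tM)_t$ is a trajectory, and so is the learner's deviation $y_t=z_t-z_t(0)$. Conversely, any causally computed trajectory is realized by playing $u_t=u_t(0)+v_t$. With $Z^\top\theta\doteq\sum_tZ_t^\top\theta_t$, convexity gives
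\begin{equation}\label{eq:lin}
\Reg\le\dtp{\theta}{y}+\kappa\|Z^\top\theta\|,
\end{equation}
with equality for the linear costs $c_t(z)=\dtp{\theta_t}{z}$.

\textbf{Weighted LQR.} Let $\omega\in\mathbb R_+^T$ be positive on $[t,T]$. The least value of $\sum_{s\ge t}\|y_s\|^2/\omega_s$ over continuations with a given first term $y_t$ is $\|y_t\|^2_{Q_t}$, where
\begin{equation}\label{eq:ric}
Q_t=I/\omega_t+F_t^\top P_{t+1}F_t,\qquad \|e\|_{P_t}^2=\min_v\|(e,v)\|_{Q_t}^2,\qquad P_{T+1}=0 .
\end{equation}
We call the minimizer the \emph{optimal continuation} of $y_t$. The minimizing pair $(e,v)$ in \eqref{eq:ric} is linear in $e$, and we denote it by $C_te$. If $\omega\equiv1$ and $\|A_t\|_\op\le\beta$ for all $t$, then zero inputs show that $P_t\preceq HI$.

\textbf{Covering weights.} Let $\Nc_t$ be the space of sequences $\phi$ that vanish before $t$ and are orthogonal to all continuations from step $t$ with $y_t=0$. For $\phi\in\Nc_t$ and a trajectory $y$, the value $\dtp\phi y$ is a linear function of $y_t$ alone. We say that $\omega\ge0$ \emph{covers} step $t$ if
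\begin{equation}\label{eq:cover}
\|Z^\top\phi\|^2\le\sum_s\omega_s\|\phi_s\|^2\qquad\text{for all }\phi\in\Nc_t .
\end{equation}
The covering weights form a closed convex set, which is also closed under increasing coordinates and depends on $w$ only through $Z_t$. The dual formula for the distance to a subspace gives
\begin{equation}\label{eq:dual}
\|Z_tM\|_{Q_t}=\max\Big\{\dtp{Z^\top\phi}{M}:\ \phi\in\Nc_t,\ \sum_s\omega_s\|\phi_s\|^2\le1\Big\}.
\end{equation}
Hence weights that are positive on $[t,T]$ cover $t$ exactly when $\|Z_tM\|_{Q_t}\le\|M\|$ for all $M$.

\textbf{Difficulty of the disturbances.} With $\omega\equiv1$, define
\[
\rho_t=\max_{s\le t}\|Q_s^{1/2}Z_s\|_\op,\qquad\rho=\rho_T .
\]
The constant weights $\rho_t^2$ cover step $t$. Next, cut $[T]$ into consecutive blocks $I_1,I_2,\dots$ of length $H$, the last possibly shorter, and let $J_j=I_j\cup I_{j+1}$. Weights cover $t\in I_j$ \emph{locally} if they cover $t$ when the horizon is cut at the end of $J_j$. Equivalently, \eqref{eq:cover} is required only for $\phi$ supported in $J_j$. Define
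\[
\Gamma_j=\min\Big\{\sum_{s\in J_j}\omega_s:\ \omega\text{ covers every }t\in I_j\text{ locally}\Big\},\qquad\Gamma=\sum_j\Gamma_j .
\]

\section{\alg}\label{sec:alg}
The controller has three parts: weights that follow the disturbances, a virtual FTRL trajectory, and a step size that follows the costs. It plays $y_t=0$ until the first step with $Z_t\ne0$. The earlier steps contribute nothing to \eqref{eq:lin}, and in the recursions below we treat that step as step $1$.

At step $t$ it has weights $\omega^{(t)}$ and a number $D_t$, both nondecreasing in $t$, such that
\begin{equation}\label{eq:adm}
\omega^{(t)}\text{ is positive on }[t,T]\text{ and covers }t,\qquad\sum_s\omega^{(t)}_s\|\theta_s\|^2\le D_t^2\|\theta\|_q^2\quad\text{for all }\theta .
\end{equation}
For $q=2$ we take $\omega^{(t)}\equiv\rho_t^2$ and $D_t=\rho_t$. For $q=\infty$ we take the weights of auxiliary Lemma~\ref{lem:online} and $D_t^2=\sum_s\omega_s^{(t)}$. In this section $Q_t,P_t,C_t$ are computed from $\omega^{(t)}$.

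Let $S_t=\sum_{s<t}Z_s^\top\theta_s$ and fix $\sigma>1$. The virtual trajectory $\bar y$ has states $\bar e_1=0$ and $\bar e_{t+1}=F_t\bar y_t$, and is defined by
\begin{align}
f_t(M)&=\dtp{S_t}{M}+\frac\sigma2\|M\|^2-\frac12\|\bar e_t-X_tM\|_{P_t}^2,\qquad M_t=\argmin_Mf_t(M),\label{eq:ftrl}\\
\bar y_t&=Z_tM_t+C_t(\bar e_t-X_tM_t).\label{eq:virt}
\end{align}
The minimization is unconstrained. The objective is strongly convex because $\|X_tM\|_{P_t}\le\|Z_tM\|_{Q_t}\le\|M\|$. Let $\hat y^{(t)}$ be the optimal continuation of $\bar y_t$ under $\omega^{(t)}$, and put
\[
\Phi_t=-f_t(M_t),\qquad L_t=\sum_{s<t}\dtp{\theta_s}{\bar y_s},\qquad E_t=\sum_{s<t}\omega_s^{(s)}\|\theta_s\|^2 .
\]

Finally, with $m_0=0$, the controller plays
\begin{equation}\label{eq:play}
m_t=\max\big\{m_{t-1},\gamma_0D_t,\sqrt{2\Phi_t+E_t}\big\},\quad\eta_t=\frac{6\kappa}{m_t},\quad
y_t=\eta_t\bar y_t+\sum_{s<t}(\eta_s-\eta_{s+1})\,\hat y^{(s)}_t .
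\end{equation}
Thus, whenever the step size drops, the discarded multiple of the virtual state is handed over to the LQR. Since $\hat y^{(t)}_{t+1}$ and $\bar y_{t+1}$ have the same state, $y$ is a trajectory.

\begin{algorithm}[ht]
\caption{Riccati FTRL Controller (\alg)}
\textbf{Input}: the system, the DAC class, $q\in\{2,\infty\}$, a lower estimate $\gamma_0>0$, and $\sigma=2$.
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Compute $z_t(0)$ and $Z_t$ from the past disturbances
\STATE Update $\omega^{(t)}$ and $D_t$, and solve \eqref{eq:ric}
\STATE Compute $M_t$ and $\bar y_t$ by \eqref{eq:ftrl} and \eqref{eq:virt}
\STATE Compute $y_t=(e_t,v_t)$ by \eqref{eq:play} and play $u_t=u_t(0)+v_t$
\STATE Observe $\theta_t\in\partial c_t(z_t)$ and $x_{t+1}$, and recover $w_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Consider any system with memory $H$, any disturbances and any convex costs. For every $\gamma\ge\max\{\gamma_0,\|\theta\|_q\}$, \alg{} satisfies
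\begin{equation}\label{eq:main}
\Reg\le14\,\kappa D_T\,\gamma\log\frac{12\gamma}{\gamma_0},
\end{equation}
where $D_T=\rho$ for $q=2$ and $D_T^2\le32\,\Gamma\log(11H)$ for $q=\infty$. Consequently,
\[
\Reg\le14\log\frac{12\gamma}{\gamma_0}\ \V_2(w,\gamma)\quad(q=2),\qquad
\Reg\le C\log H\,\log\frac{12\gamma}{\gamma_0}\ \V_\infty(w,\gamma)\quad(q=\infty).
\]
\end{theorem}

\textbf{Discussion.} The ratios do not depend on the dimensions, on $B_t$, on $p$, or on a bound for the disturbances. In the standard setting of a known Lipschitz constant, seeing all disturbances in advance improves the regret guarantee by at most $O(\log H)$. For $q=2$ the weights are constant in $s$, so one Riccati recursion serves all steps and each update is a linear solve. For $q=\infty$ each step also needs convex programs in at most $2H$ variables.

\textbf{Proof layout.} We first prove a dissipation inequality for the virtual trajectory. Together with a matching adversary, it determines the oracle regret. We then analyze the step size.

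\begin{lemma}\label{lem:virt}
Let the weights $\omega^{(t)}$ be nondecreasing in $t$ and satisfy the first condition in \eqref{eq:adm}. Then
\[
L_t+\Phi_t\le\tfrac12E_t\ \text{ and }\ \|S_t\|^2\le2\sigma\Phi_t\quad(t\le T+1),\qquad\|\bar y_t\|_{Q_t}^2\le2\Phi_t\quad(t\le T).
\]
\end{lemma}
\begin{proof}
The quadratic form $W(e,v)=\|(e,v)\|_{Q_t}^2-\|e\|_{P_t}^2$ is nonnegative and vanishes on the range of $C_t$. So it is invariant under translation by that range. Fix $M$, and let $\Delta=M_t-M$ and $d=\bar y_t-Z_tM$. The state part of $d$ is $\bar e_t-X_tM$, and $d-Z_t\Delta$ lies in the range of $C_t$. Since step $t$ is covered,
\begin{equation}\label{eq:W}
W(d)=W(Z_t\Delta)\le\sigma\|\Delta\|^2-\|X_t\Delta\|_{P_t}^2=2\big(f_t(M)-f_t(M_t)\big).
\end{equation}
Increasing the weights can only decrease $P_{t+1}$, so \eqref{eq:ric} gives $\|F_td\|_{P_{t+1}}^2\le\|d\|_{Q_t}^2-\|d\|^2/\omega_t^{(t)}$. Also $F_td=\bar e_{t+1}-X_{t+1}M$. Therefore
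\begin{align*}
f_{t+1}(M)&\ge f_t(M)+\dtp{\theta_t}{Z_tM}-\tfrac12W(d)+\frac{\|d\|^2}{2\omega_t^{(t)}}\\
&\stackrel{(a)}{\ge}f_t(M_t)+\dtp{\theta_t}{\bar y_t}-\dtp{\theta_t}{d}+\frac{\|d\|^2}{2\omega_t^{(t)}}
\stackrel{(b)}{\ge}f_t(M_t)+\dtp{\theta_t}{\bar y_t}-\tfrac12\omega_t^{(t)}\|\theta_t\|^2,
\end{align*}
where $(a)$ uses \eqref{eq:W} and $(b)$ completes the square. Taking $M=M_{t+1}$ shows that $L_t+\Phi_t-E_t/2$ is nonincreasing. It starts at zero, because $S_1=0$ and $\bar e_1=0$ imply $f_1\ge0=f_1(0)$.

The second claim follows by dropping the negative term from $f_t$ and minimizing. For the third, take $M=0$ in \eqref{eq:W}. This reads $\|\bar y_t\|_{Q_t}^2-\|\bar e_t\|_{P_t}^2\le-\|\bar e_t\|_{P_t}^2+2\Phi_t$.
\end{proof}

We use two known facts about Euclidean vectors $a_i$ and independent uniform signs $\epsilon_i$. The first is from \cite{latala} and the second is \cite[Thm.~3.5]{pinelis}:
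\begin{gather}
\E\Big\|\sum_i\epsilon_ia_i\Big\|\ge\Big(\frac12\sum_i\|a_i\|^2\Big)^{1/2},\label{eq:kh}\\
\Pr\Big(\max_k\Big\|\sum_{i\le k}\epsilon_ia_i\Big\|>\lambda\Big)\le2e^{-\lambda^2/2}\quad\text{if }\sum_i\|a_i\|^2\le1 .\label{eq:pin}
\end{gather}

\begin{theorem}\label{thm:oracle}
For every system with memory $H$, every $w$ and every $\gamma>0$,
\[
\V_2(w,\gamma)=\kappa\gamma\rho,\qquad c\,\kappa\gamma\sqrt{\Gamma/\log H}\le\V_\infty(w,\gamma)\le2\kappa\gamma\sqrt\Gamma .
\]
Moreover, $\V_\infty(w,\gamma)\le\kappa\gamma(\sum_s\omega_s)^{1/2}$ for all positive weights that cover every step.
\end{theorem}
\begin{proof}
If $Z=0$, then $\rho$, $\Gamma$ and both oracle regrets vanish. So assume $Z\ne0$.

\emph{Upper bounds.} Use fixed positive weights that cover every step. Let $D^2=\max_s\omega_s$ for $q=2$ and $D^2=\sum_s\omega_s$ for $q=\infty$, and play $y=\eta\bar y$. By \eqref{eq:lin} and Lemma~\ref{lem:virt},
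\[
\Reg\le\frac\eta2D^2\gamma^2-\frac\eta{2\sigma}\|S_{T+1}\|^2+\kappa\|S_{T+1}\|\le\frac\eta2D^2\gamma^2+\frac{\sigma\kappa^2}{2\eta}.
\]
Optimizing $\eta$ and letting $\sigma\downarrow1$ gives $\V_q\le\kappa\gamma D$. For $q=2$ take $\omega\equiv\rho^2$. For $q=\infty$ add up the minimizers that define the $\Gamma_j$, add an arbitrarily small positive vector, and apply auxiliary Lemma~\ref{lem:local}.

\emph{Fair costs.} Let $\phi^i\in\Nc_{t_i}$ with $t_1\le t_2\le\cdots$, and let $\alpha_i$ be finitely many bounded martingale differences. For the linear costs $\theta=\sum_i\alpha_i\phi^i$, every controller has $\E\dtp\theta y=0$. Indeed, $\dtp{\phi^i}y$ is a function of $y_{t_i}$, which is determined by the costs before $t_i$ and hence by $\alpha_1,\dots,\alpha_{i-1}$. So $\E\Reg=\kappa\,\E\|Z^\top\theta\|$.

\emph{Lower bound for $q=2$.} By \eqref{eq:dual}, some $\Nc_t$ contains a $\phi$ with $\|\phi\|_2=1$ and $\|Z^\top\phi\|=\rho$. Take $\theta=\pm\gamma\phi$ with a uniform sign.

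\emph{Lower bound for $q=\infty$.} Fix a block $j$. Auxiliary Lemma~\ref{lem:duality} gives vectors $\phi^i\in\Nc_{t_i}$, supported in $J_j$, with $\sum_i\|\phi_s^i\|^2\le1$ for each $s$ and $\nu^2\doteq\sum_i\|Z^\top\phi^i\|^2\ge\Gamma_j/2$. Order them by $t_i$. Add the terms $\epsilon_i\phi^i$ one at a time, and stop as soon as the $\|\cdot\|_\infty$ norm of the sum exceeds $\lambda=\sqrt{2\log(64H)}$. The resulting sequence $\psi^j$ is symmetrically distributed, and $\|\psi^j\|_\infty\le\lambda+1$.

By \eqref{eq:pin} and a union bound over $J_j$, stopping has probability at most $1/16$. Let $Y=\sum_i\epsilon_iZ^\top\phi^i$. By \eqref{eq:kh} and Cauchy--Schwarz,
\[
\E\|Z^\top\psi^j\|\ge\E\|Y\|-\E\big[\|Y\|\mathbf 1_{\rm stop}\big]\ge(2^{-1/2}-1/4)\,\nu\ge0.3\sqrt{\Gamma_j}.
\]
Keep the even or the odd blocks, whichever carry at least half of $\Gamma$. Their windows $J_j$ are disjoint. With independent signs in different blocks, $\theta=\frac\gamma{\lambda+1}\sum_j\psi^j$ is fair and $\|\theta\|_\infty\le\gamma$. By symmetry, \eqref{eq:kh} and Jensen's inequality,
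\[
\E\Big\|\sum_jZ^\top\psi^j\Big\|\ge\E\Big(\frac12\sum_j\|Z^\top\psi^j\|^2\Big)^{1/2}\ge\Big(\frac12\sum_j\big(\E\|Z^\top\psi^j\|\big)^2\Big)^{1/2}\ge0.15\sqrt\Gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Define $m\doteq m_{T+1}$ by \eqref{eq:play} with $D_{T+1}=D_T$. Let $\Lambda=\gamma D_T$ and $\mu_0=\gamma_0D_T$, so that $m_1\le\mu_0\le m$. Let
\[
\ell_s=L_{s+1}+\sum_{t>s}\dtp{\theta_t}{\hat y_t^{(s)}}=L_s+\sum_{t\ge s}\dtp{\theta_t}{\hat y_t^{(s)}}
\]
be the loss of following $\bar y$ through step $s$ and its optimal continuation afterwards. Cauchy--Schwarz with the weights $\omega^{(s)}$, together with \eqref{eq:adm} and Lemma~\ref{lem:virt}, gives
\begin{equation}\label{eq:ell}
\ell_s\le\min\{L_s,L_{s+1}\}+\gamma D_s\sqrt{2\Phi_s},\qquad E_s\le E_{s+1}\le\gamma^2D_s^2 .
\end{equation}
Summation by parts in \eqref{eq:play} gives
\begin{equation}\label{eq:int}
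\dtp\theta y=\eta_{T+1}L_{T+1}+\sum_{s=1}^T(\eta_s-\eta_{s+1})\ell_s
=6\kappa\Big(\frac{L_{T+1}}m+\sum_{s=1}^T\int_{m_s}^{m_{s+1}}\frac{\ell_s}{\mu^2}\,d\mu\Big).
\end{equation}
Fix $\mu\in(m_s,m_{s+1})$. We have $L_s\le E_s/2\le\gamma D_sm_s/2$, so \eqref{eq:ell} implies $\ell_s\le\frac32\gamma D_s\mu$. There are three cases.
\begin{itemize}
\item[$(i)$] If $\mu\le\mu_0$, we use $\gamma_0D_s\le m_s\le\mu$ to get $\ell_s\le\frac32(\gamma/\gamma_0)\mu^2$.
\item[$(ii)$] If $\mu_0<\mu\le\Lambda$, then $\ell_s\le\frac32\Lambda\mu\le2\Lambda\mu-\mu^2/2$.
\item[$(iii)$] If $\mu>\Lambda$, then $m_{s+1}$ exceeds both $m_s$ and $\mu_0$, so $m_{s+1}^2=2\Phi_{s+1}+E_{s+1}$. Lemma~\ref{lem:virt} gives $L_{s+1}\le E_{s+1}-m_{s+1}^2/2\le\Lambda^2-\mu^2/2$. By \eqref{eq:ell}, again $\ell_s\le2\Lambda\mu-\mu^2/2$.
\end{itemize}
Also $L_{T+1}\le E_{T+1}/2\le\Lambda m/2$. Substituting in \eqref{eq:int},
\[
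\dtp\theta y\le6\kappa\Big(\frac\Lambda2+\frac{3\Lambda}2+2\Lambda\log\frac m{\mu_0}-\frac{m-\mu_0}2\Big).
\]
Lemma~\ref{lem:virt} gives $\|Z^\top\theta\|\le2m$. By \eqref{eq:lin}, and maximizing over $m>0$,
\[
\frac{\Reg}\kappa\le12\Lambda+12\Lambda\log\frac m{\mu_0}-m+3\mu_0\le12\Lambda\log\frac{12\Lambda}{\mu_0}+3\mu_0 .
\]
Since $\mu_0\le\Lambda$ and $3\le2\log12$, this proves \eqref{eq:main}. The bound on $D_T$ for $q=\infty$ is Lemma~\ref{lem:online}. The comparisons with $\V_q$ follow from Theorem~\ref{thm:oracle}.
\end{proof}

\section{The Price of Adaptivity}\label{sec:price}
We now show that neither logarithm in Theorem~\ref{thm:alg} can be replaced by a constant.

\begin{theorem}\label{thm:price}
For all $H\ge2$ and $r\in[1,\infty]$,
\begin{gather*}
c\min\{\log2r,H^{1/3}\}\ \le\ \PoA_2(H,r)\ \le\ C\min\{\log2r,H^{1/3}\},\\
c\big(\sqrt{\log H}+\min\{\log2r,H^{1/4}\}\big)\ \le\ \PoA_\infty(H,r)\ \le\ C\log H\,\log2r .
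\end{gather*}
\end{theorem}

\textbf{Discussion.} For $q=2$, every doubling of the uncertainty about the costs adds a constant to the ratio, until the ratio saturates at $H^{1/3}$. The lower bound uses a stable, scalar, time-invariant system with bounded disturbances, so it applies in the setting of \cite{mi}. It holds even if the controller knows the disturbances.

\textbf{Proof layout.} Lemma~\ref{lem:free} gives a controller that needs no estimate $\gamma_0$. Lemma~\ref{lem:scale} bounds from below the price of the unknown size, and Lemma~\ref{lem:tree} that of the unknown disturbances.

\begin{lemma}\label{lem:free}
Every system with memory $H$ admits a controller with $\Reg\le43H^{1/3}\kappa\rho\|\theta\|_2$ for all disturbances and costs.
\end{lemma}
\begin{proof}
Use $\omega\equiv1$. Cut time into batches of length $n=\lceil H^{2/3}\rceil$, and let $t_k$ be the last step of batch $k$. With sums over the steps of that batch, put
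\[
g_k=\sum_tZ_t^\top\theta_t,\qquad a_k=\rho_{t_k}^2\sum_t\|\theta_t\|^2,\qquad b_k=(a_1+\dots+a_k)^{1/2}.
\]
Let $b\le\rho\|\theta\|_2$ be the last $b_k$, and set $b_k=b$ for larger indices. Since $Q_t\succeq I$, we have $\|g_k\|^2\le na_k$.

Start from $M_1=0$. Let $M_{k+1}$ be the projection of $M_k-\eta_kg_k$ on the ball of radius $\kappa$, where $\eta_k=\kappa/(\sqrt n\,b_k)$. Batches with $b_k=0$ cause no update and contribute nothing below. Let $\hat y^k$ be the optimal continuation of $Z_{t_k}(M_k-M_{k+1})$ from step $t_k$. In batch $k$, play $y_t=Z_tM_k+\sum_{i<k}\hat y_t^i$. This is a causal trajectory.

The standard bound for projected gradient descent with nonincreasing steps \cite{zinkevich} gives, for $\|M\|\le\kappa$,
\[
\sum_k\dtp{g_k}{M_k-M}\le\frac{2\kappa^2}{\eta_{\rm last}}+\frac12\sum_k\eta_k\|g_k\|^2\le3\kappa\sqrt n\,b,
\]
where we used $a_k/b_k\le2(b_k-b_{k-1})$.

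It remains to bound $\sum_k\sum_{t>t_k}\dtp{\theta_t}{\hat y_t^k}$. We claim that for every integer $j\ge0$,
\[
\sum_{t>t_k+jH}\|\hat y_t^k\|^2\le e^{-j}\rho_{t_k}^2\|M_k-M_{k+1}\|^2\le e^{-j}\rho_{t_k}^2\kappa^2a_k/b_k^2 .
\]
The case $j=0$ follows from the definition of $\rho_{t_k}$, and if $T\le H$ the other sums are empty. If $T>H$, then $P_t\preceq HI$. Along an optimal continuation, after its first step, we then have $\|e_{t+1}\|_{P_{t+1}}^2\le\|e_t\|_{P_t}^2-\|e_t\|^2\le\beta\|e_t\|_{P_t}^2$, which proves the claim.

Let $N=\lceil H/n\rceil$ and $k'=k+(j+1)N$. By Cauchy--Schwarz and the monotonicity of $\rho_t$, the loss of $\hat y^k$ in batches $k+jN+1,\dots,k'$ is at most
\[
e^{-j/2}\kappa\,\frac{\sqrt{a_k}}{b_k}\sqrt{b_{k'}^2-b_k^2}\ \stackrel{(a)}{\le}\ e^{-j/2}\kappa\,\frac{b_{k'}^2-b_{k-1}^2}{b_{k'}}\ \le\ 2e^{-j/2}\kappa\,(b_{k'}-b_{k-1}),
\]
where $(a)$ uses $a_k/b_k^2=1-b_{k-1}^2/b_k^2\le1-b_{k-1}^2/b_{k'}^2$. The sum of $b_{k'}-b_{k-1}$ over $k$ is at most $((j+1)N+1)b$. Summing over $j$ gives at most $19\kappa Nb$. Finally, $3\sqrt n+19N\le43H^{1/3}$.
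\end{proof}

\begin{lemma}\label{lem:scale}
Let $\nu=1/3$ for $q=2$ and $\nu=1/4$ for $q=\infty$. Let $N=\lfloor\min\{\log_2r,H^\nu/4\}\rfloor$. Then $\PoA_q(H,r)\ge N/320$.
\end{lemma}
\begin{proof}
Assume $N\ge1$. Let $n=\lceil H^{1-\nu}\rceil$ and $b=1/(n\sqrt H)$, so that $Nn\le H/2$ and $b\le1/H$. Consider
\[
x_{t+1}=\beta x_t+bu_t+w_t,\qquad T=H,\qquad u_t(M)=Mw_{t-1}.
\]
For a trajectory $y$, put $\tilde e_t=\beta^{-t}e_t$, and likewise $\tilde X_t=\beta^{-t}X_t$. Then $\tilde e_{t+1}=\tilde e_t+b\beta^{-t-1}v_t$, and $1\le\beta^{-t}\le4$ for $t\le H$. Let $t_k=1+kn$.

\emph{The disturbances.} Let $\xi=bn/4=1/(4\sqrt H)$. At each step after the first, a disturbance in $[-1,1]$ can move $\tilde X_t$ by any amount in $[-b,b]$. Since $(n-1)b\ge2\xi$, we can fix $w$ so that
\[
|w_t|\le1,\qquad|\tilde X_t|\le\xi\ \text{ for all }t,\qquad\tilde X_{t_k}=(-1)^k\xi\ \text{ for }1\le k\le N .
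\]
From $P_t\le H$ we get $\rho^2\le1+(H+1)\xi^2\le4$. Let $g=H^{1/2-1/q}$. Costs of $q$-size $\gamma$ have $2$-size at most $g\gamma$, so Theorem~\ref{thm:oracle} gives $\V_q(w,\gamma)\le2\kappa g\gamma$.

\emph{The costs.} For $0\le k<N$, let $\psi^k$ have action component $-b\beta^{-t-1}$ for $t_k\le t<t_{k+1}$, and be zero otherwise. Let $\psi^N$ represent the average over $s\in[t_N,H]$ of the functionals $y\mapsto\beta^{-s}e_s-b\sum_{t_N\le t<s}\beta^{-t-1}v_t$. On trajectories,
\[
\dtp{\psi^k}y=\tilde e_{t_k}-\tilde e_{t_{k+1}}\quad(k<N),\qquad\dtp{\psi^N}y=\tilde e_{t_N}.
\]
The average has at least $H/2$ terms. So the state entries of $\psi^N$ are at most $8/H$ and its action entries are at most $4/H$ in absolute value. Hence $g\|\psi^N\|_q\le9/\sqrt H$. For $k<N$, the quantity $g\|\psi^k\|_q$ is at most $4/\sqrt{nH}$ if $q=2$ and at most $4/n$ if $q=\infty$. Both are at most $1/(N\sqrt H)$. Therefore
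\[
a\doteq\frac{\gamma_0}{\sum_{k=0}^N\|\psi^k\|_q}\ge\frac{\gamma_0g\sqrt H}{10}.
\]
Let $\lambda_0=1$, and let $\lambda_k$ be $2\lambda_{k-1}$ or $0$ according to independent fair coins. Use the linear costs $\theta=a\sum_{k=0}^N\lambda_k\psi^k$. Then $\gamma\doteq\max\{\gamma_0,\|\theta\|_q\}$ satisfies $\gamma\le2^N\gamma_0\le r\gamma_0$ and $\E\gamma\le2\gamma_0$.

\emph{The regret.} Since $\tilde e_1=0$, every trajectory satisfies
\[
\dtp\theta y=a\sum_{k=1}^N(\lambda_k-\lambda_{k-1})\,\tilde e_{t_k}.
\]
The learner's $\tilde e_{t_k}$ is determined by $\lambda_0,\dots,\lambda_{k-1}$, so $\E\dtp\theta y=0$. For each $k\in[N]$, the first zero of $\lambda$ is at index $k$ with probability $2^{-k}$. On this event, the same identity for the trajectory $Z$ gives
\[
|Z^\top\theta|=a\xi\,\Big|\sum_{1\le j<k}(-1)^j2^{j-1}+(-1)^{k-1}2^{k-1}\Big|\ge a\xi\,2^{k-1},
\]
because the sum over $j$ is empty or has sign $(-1)^{k-1}$. Hence $\E\Reg\ge\kappa a\xi N/2\ge\kappa g\gamma_0N/80$. An $\alpha$-adaptive controller has $\E\Reg\le2\alpha\kappa g\,\E\gamma\le4\alpha\kappa g\gamma_0$. So $\alpha\ge N/320$.
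\end{proof}

\begin{lemma}\label{lem:tree}
Let $n=\lfloor\log_{16}H\rfloor$. Then $\PoA_\infty(H,1)\ge\sqrt{n/104}$.
\end{lemma}
\begin{proof}
Assume $n\ge1$, and let $T=H$ and $\varepsilon=1/(2H)$. The action is scalar. The state has one coordinate for each leaf $s$ of a binary tree of depth $n$, with unit vector $\mathbf e_s$. We identify a node with its set of leaves.

\emph{The system.} Unless specified, $A_t=I$ and $B_t=0$. After one idle step come the levels $k=0,\dots,n-1$. Level $k$ consists of the following steps, in this order:
\begin{itemize}
\item for each node of depth $k$, $2n$ \emph{loading} steps with $B_t=\varepsilon\mathbf e_s$, where $s$ is a fixed leaf of the node;
\item for each pair of distinct leaves $s,s'$ in a common node of depth $k$, one \emph{transfer} step with $B_t=\mathbf e_s-\mathbf e_{s'}$.
\end{itemize}
A final phase gives each leaf $s$ two steps. In the first, $A_t$ multiplies coordinate $s$ by $1/\varepsilon$. In the second, called the \emph{readout} of $s$, $A_t$ resets that coordinate to zero. This takes at most $1+2n2^n+n4^n+2^{n+1}\le16^n$ steps, and the remaining steps are idle.

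\emph{The disturbances.} Take $K=0$ and $p=1$. Choose a uniformly random path of nodes $O_0\supset\dots\supset O_n=\{s^*\}$. For each $k<n$, let $w_{t-1}=\mathbf e_1/n$ in the first $n$ loading steps $t$ of $O_k$, and $w_{t-1}=-\mathbf e_1/n$ in the last $n$. Call these $2n^2$ steps active. All other disturbances are zero. Then $Z_tM=\dtp M{\mathbf e_1}\zeta_t$, where the trajectory $\zeta$ has actions $\pm1/n$ on the active steps and vanishes elsewhere. Its state has at most one nonzero coordinate, of size at most $\varepsilon$.

\emph{The oracle.} Put weight $1/H$ on every step, an extra $4/n^2$ on each active step, and an extra $4$ on the readout of $s^*$. The total is $13$. Continue an active $\zeta_t$ with zero actions, except for at most one transfer in the current level, which moves the state to coordinate $s^*$. The action at step $t$ and the state at the readout each have weighted cost at most $1/4$. All other states and the transfer action cost at most $(H+1)H\varepsilon^2\le1/2$ in total. So every step is covered, and Theorem~\ref{thm:oracle} gives $\V_\infty(w,2)\le2\sqrt{13}\,\kappa$ for every path.

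\emph{The costs.} Draw independent signs $\epsilon_0,\dots,\epsilon_{n-1}$. Let $h_s=2\epsilon_k$ for $s\in O_k\setminus O_{k+1}$, and $h_{s^*}=0$. Let the filtration $\mathcal F_t$ reveal $O_k$ at the start of level $k$, the sign $\epsilon_k$ at loading step $n+1$ of $O_k$, and $O_n$ at the start of the final phase. The cost is $h_sx^{(s)}$ at the readout of $s$, it is $-\E[h_s\mid\mathcal F_t]\,u$ at a step that loads into $s$, and it is zero otherwise. These costs are $2$-Lipschitz, and the learner's $v_t$ is $\mathcal F_t$-measurable. Unrolling the dynamics,
\[
\dtp\theta y=\sum_{\text{loading}}v_t\big(h_s-\E[h_s\mid\mathcal F_t]\big)+\frac1\varepsilon\sum_{\text{transfer}}v_t\,(h_s-h_{s'}).
\]
During level $k$ and for $s\in O_k$, the mean $\E[h_s\mid\mathcal F_t]$ equals $0$ before $\epsilon_k$ is revealed and $\epsilon_k$ from then on. On every other node of depth $k$, $h$ is constant. Thus both sums have mean zero. On the other hand, $\dtp\theta\zeta=\sum_k\epsilon_k$, so \eqref{eq:kh} gives $\E\Reg\ge\kappa\sqrt{n/2}$. Dividing by $2\sqrt{13}\,\kappa$ proves the lemma, with $\gamma_0=2$.
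\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Theorem~\ref{thm:alg} gives $\PoA_2\le14\log(12r)$ and the upper bound on $\PoA_\infty$. Lemma~\ref{lem:free} and Theorem~\ref{thm:oracle} give $\PoA_2\le43H^{1/3}$. The lower bounds follow from Lemmas~\ref{lem:scale} and~\ref{lem:tree}, from $\PoA_q\ge1$, and from monotonicity in $r$.
\end{proof}

The comparison with the oracle is not limited to DAC policies. Let $\Pi$ be any class of $N\ge2$ policies whose actions are functions of the past disturbances. This includes all deterministic state-feedback policies. Define $\Reg^\Pi$ and $\V_q^\Pi$ as before, with $\Pi$ as the benchmark class. The next result is proved in the Appendix.

\begin{theorem}\label{thm:finite}
Fix a system with memory $H$, the class $\Pi$, $q\in\{2,\infty\}$ and $\gamma>0$. There is a controller such that, for all $w$ and all costs of $q$-size at most $\gamma$,
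\[
\Reg^\Pi\le C\log N\ \V_2^\Pi(w,\gamma)\quad(q=2),\qquad\Reg^\Pi\le C\log N\log H\ \V_\infty^\Pi(w,\gamma)\quad(q=\infty).
\]
\end{theorem}

\section{Examples \& Conclusion}\label{sec:ex}
Consider the scalar system with $A=1-1/H$ and $B=1/H$, the policies $u_t=Mw_{t-1}$ with $|M|\le1$, and $1$-Lipschitz costs over $T\ge H$ steps. Let $w$ be a square wave with values $\pm1$ that changes sign every $\lceil\sqrt H\rceil$ steps. Summation by parts gives $|X_t|\le2/\sqrt H$, so $\rho^2\le7$. With $q=2$ and $\gamma_0=\sqrt T$, \alg{} has regret $O(\sqrt T)$, uniformly in $H$. For the costs $c_t(x,u)=u$, the bound of \cite{mi} is of order $\sqrt{HT}$. Charging each change of policy its total recovery cost, as in \cite{xu}, gives a switching cost of order $\sqrt H$ per unit change of $M$. The standard bound for that switching cost is of order $H^{1/4}\sqrt T$.

Now switch the wave off after an unknown step $T_0\ge H$. Constant weights on each window give $\Gamma\le2H\sum_j\max_{t\in I_j}\|Q_t^{1/2}Z_t\|_\op^2$, where $Q_t$ is computed with $\omega\equiv1$. The terms decay geometrically after $T_0$, so $\Gamma=O(T_0)$. With $q=\infty$ and $\gamma_0=1$, the regret is $O(\sqrt{T_0\log H})$ for every horizon.

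In summary, one controller can follow the difficulty of every disturbance sequence up to logarithmic factors, and no controller can do so up to a constant on all systems. For the $\ell_2$ size our bounds on the price match. For the $\ell_\infty$ size they do not: already at $r=1$ a gap between $\sqrt{\log H}$ and $\log H$ remains, and that lower bound uses a time-varying system. Our controllers need unconstrained actions. Their bounds use the gradients of $c_t$ rather than the policy gradients $G_t$, so the bound of \cite{mi} can still be smaller on cost sequences for which $G_t$ is small through cancellation.

\section{Auxiliary Lemmas}
\begin{lemma}\label{lem:local}
Let $a\in\mathbb R_+^T$ be positive on $J_j$ and cover $t\in I_j$ locally. Let $a'_s=\frac1H\sum_{k\le s}\beta^{s-k}a_k$. Then $2(a+a')$ covers $t$, and its total weight is at most $4\sum_sa_s$.
\end{lemma}
\begin{proof}
The weight bound follows from $\sum_{i\ge0}\beta^i=H$. If $J_j$ ends at $T$, there is nothing more to prove. Otherwise $\|A_s\|_\op\le\beta$ for all $s$, and $[t,t+H]\subseteq J_j$. Fix $M$, and take a continuation $y_s=(e_s,v_s)$ of $Z_tM$ on $[t,t+H]$ with $\sum_s\|y_s\|^2/a_s\le\|M\|^2$. Set $y_s=0$ for $s>t+H$. Define
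\[
\chi_s=\max\{0,1-(s-t)/H\},\qquad d_t=0,\qquad d_{s+1}=A_sd_s+e_{s+1}/H .
\]
Then $y'_s=\chi_sy_s+(d_s,0)$ is a continuation of $Z_tM$ up to step $T$. By Cauchy--Schwarz,
\[
\|d_s\|^2\le\Big(\frac1H\sum_k\beta^{s-k}\|y_k\|\Big)^2\le a'_s\cdot\frac1H\sum_k\beta^{s-k}\frac{\|y_k\|^2}{a_k},
\]
where $t<k\le\min\{s,t+H\}$. Summing over $s$ gives $\sum_s\|d_s\|^2/a'_s\le\|M\|^2$. Finally,
\[
\frac{\|y'_s\|^2}{a_s+a'_s}\le\frac{\|y_s\|^2}{a_s}+\frac{\|d_s\|^2}{a'_s},
\]
where the first term on the right is omitted for $s>t+H$. The sum over $s$ is at most $2\|M\|^2$.
\end{proof}

\begin{lemma}\label{lem:online}
One can compute from $Z_1,\dots,Z_t$ weights $\omega^{(t)}$ that cover $t$, are nondecreasing in $t$, and satisfy $\sum_s\omega_s^{(T)}\le32\,\Gamma\log(11H)$. From the first step with $Z_t\ne0$ onwards, $\omega^{(t)}$ is positive on $[t,T]$.
\end{lemma}
\begin{proof}
For $t\in I_j$, let $\Gamma_{j,t}\le\Gamma_j$ be the least total weight that locally covers the steps of $I_j$ up to $t$. If $\Gamma_{j,t}=0$, then $Z_t=0$ and every weight vector covers $t$. Otherwise let $G$ be the smallest number of the form $2^i$, $i\in\mathbb Z$, with $G\ge\Gamma_{j,t}$. A \emph{phase} is a maximal run of steps in $I_j$ with the same $G$.

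Each phase has its own vector $b$ supported on $J_j$. It starts with all entries equal to $G/|J_j|$ and is frozen when the phase ends. At step $t$ we replace $b$ by the minimizer $b^+$ of
\[
\mathrm{KL}(b^+\|b)=\sum_{s\in J_j}\Big(b^+_s\log\frac{b^+_s}{b_s}-b^+_s+b_s\Big)
\]
over the weights that cover $t$ locally. We have $b^+\ge b$, since otherwise $\max\{b^+,b\}$ would be feasible and closer to $b$.

Let $b^*$ locally cover all steps of the phase, with total weight at most $G$. First-order optimality gives $\mathrm{KL}(b^*\|b^+)\le\mathrm{KL}(b^*\|b)$ at each update. Initially $\mathrm{KL}(b^*\|b)\le G(1+\log|J_j|)$. The inequality $x\log(x/y)-x+y\ge y/2-x\log2$ then shows that, throughout the phase,
\[
\sum_sb_s\le2G\,(1+\log|J_j|+\log2)\le2G\log(11H).
\]
The values of $G$ in block $j$ add up to at most $4\Gamma_j$.

Let $a$ be the sum of the current vectors of all phases started so far, in all blocks, and set $\omega^{(t)}=2(a+a')$. Lemma~\ref{lem:local} gives the covering property and the bound on the total weight. Once an entry of $a$ is positive, so are that entry and all later entries of $a'$.
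\end{proof}

\begin{lemma}\label{lem:duality}
For each block $j$ there are finitely many $\phi^i\in\Nc_{t_i}$, with $t_i\in I_j$ and support in $J_j$, such that $\sum_i\|\phi_s^i\|^2\le1$ for all $s$ and $\sum_i\|Z^\top\phi^i\|^2\ge\Gamma_j/2$.
\end{lemma}
\begin{proof}
For $v\in\mathbb R_+^{J_j}$, let $h(v)$ be the supremum of $\sum_i\|Z^\top\phi^i\|^2$ over such finite families with $\sum_i\|\phi^i_s\|^2\le v_s$ for all $s$. The function $h$ is nonnegative, and it is finite by Cauchy--Schwarz. Rescaling and joining families shows that it is positively homogeneous and superadditive, hence concave.

Let $\omega$ be a supergradient at the all-ones vector $\mathbf 1$. Testing it at $0$ and $2\cdot\mathbf 1$ gives $\sum_s\omega_s=h(\mathbf 1)$. So $h(v)\le\dtp\omega v$ for all $v\ge0$, and in particular $\omega\ge0$. Applied to families with one element, this inequality says that $\omega$ covers every step of $I_j$ locally. Hence $\Gamma_j\le h(\mathbf 1)$.
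\end{proof}

\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:finite}}
Write $\Pi=\{\pi_0,\dots,\pi_{N-1}\}$ and measure deviations from $\pi_0$. For $i\ge1$, the trajectory $Z_t^i=z_t(\pi_i)-z_t(\pi_0)$ defines an affine family with a scalar parameter. Sections~\ref{sec:prelim} and~\ref{sec:alg} apply to it and give weights and numbers $D_t^i$ that satisfy \eqref{eq:adm}. We construct a causal trajectory $y^i$ with
\begin{equation}\label{eq:one}
\dtp\theta{y^i}\le\frac{4\gamma D_T^i}N,\qquad\dtp\theta{y^i}+|\dtp\theta{Z^i}|\le C\gamma D_T^i\log N .
\end{equation}
The controller then plays $\sum_iy^i$, following the idea of adding learners in \cite{cutkosky}.

\textbf{One policy.} We drop the index $i$ and stay at zero until $Z_t\ne0$. An \emph{epoch} is a maximal interval on which $\Lambda=2^{\lceil\log_2(\gamma D_t)\rceil}$ is constant. We divide each epoch into consecutive \emph{runs}, numbered from $0$.

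A run starts a fresh copy of \eqref{eq:ftrl}--\eqref{eq:virt}, with $\sigma=2$ and with $\bar e,S,L,E$ reset to zero. Lemma~\ref{lem:virt} applies to it, because the proof did not use $X_1=0$. The run ends after step $s$ if $\Phi_{s+1}\ge8\Lambda^2$, in which case we call it \emph{won}, or if the epoch ends. Its trajectory is zero before the run, equals $\bar y$ during the run, and equals $\hat y^{(s)}$ afterwards. We let $y$ be the sum of these trajectories, where run $k$ of an epoch is multiplied by $2^k/(N\Lambda)$.

By \eqref{eq:ell} and Lemma~\ref{lem:virt}, the unscaled loss of any run is at most
\[
\Lambda^2/2-\Phi_s+\Lambda\sqrt{2\Phi_s}\le\Lambda^2 .
\]
Since $\Phi_s<8\Lambda^2$, the unscaled loss of a won run is at most $\Lambda^2/2-8\Lambda^2+4\Lambda^2\le-3\Lambda^2$. So an epoch with $k$ won runs has total loss at most
\[
\frac\Lambda N\big(-3(2^k-1)+2^k\big)=\frac\Lambda N\,(3-2^{k+1})\le\frac\Lambda N .
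\]

Next, $|S_s|\le2\sqrt{\Phi_s}\le6\Lambda$. Since step $s$ is covered, $\|Z_s\|^2\le\omega_s^{(s)}$, and hence $|\dtp{\theta_s}{Z_s}|\le\Lambda$. Each run thus contributes at most $7\Lambda$ to $|\dtp\theta Z|$. The epoch contributes at most
\[
\Lambda\big(7(k+1)+(3-2^{k+1})/N\big)\le C\Lambda\log N
\]
to the second expression in \eqref{eq:one}. The values of $\Lambda$ over all epochs add up to at most $4\gamma D_T$, which proves \eqref{eq:one}.

\textbf{All policies.} By convexity and \eqref{eq:one}, the regret of $\sum_iy^i$ against any policy in $\Pi$ is at most $C\gamma\log N\max_iD_T^i$.

For the oracle, fix $i$ and use the fair costs from the proof of Theorem~\ref{thm:oracle}, built for $Z^i$. Their distribution is symmetric. So the expected regret of any controller against $\{\pi_0,\pi_i\}$ equals $\E\max\{0,-\dtp\theta{Z^i}\}=\frac12\E|\dtp\theta{Z^i}|$. That proof and Lemma~\ref{lem:online} give $\V_2^\Pi\ge\gamma D_T^i/2$ for $q=2$, and $\V_\infty^\Pi\ge c\gamma D_T^i/\log H$ for $q=\infty$. Maximizing over $i$ completes the proof. \qed

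\end{document}
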